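\documentclass[10pt,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\tz}{\theta^{[0]}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\eop}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{Frequency Domain Identifiability of LFT Structured Descriptor Systems without Full Rank Assumptions: A Sharp Worst-Case Sample Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a descriptor system whose matrices depend on $q$ real parameters through a linear fractional transformation (LFT), and which is regular and well-posed on an open convex parameter set. Zhou characterized global identifiability at a given parameter value using an unspecified finite number of frequencies, assuming that one of two associated transfer function matrices (TFMs) has full normal rank. We remove this assumption and determine the worst-case number of frequencies. Let $\alpha$ and $\beta$ be the rank deficiencies of the two TFMs. A necessary and sufficient condition is derived in terms of the rank of a matrix that is affine in the parameters, evaluated at no more than $\min\{q,(\alpha+1)(\beta+1)\}+\min\{1,\alpha\beta\}$ frequencies. Exact samples at this many generic frequencies exclude every parameter value that the whole TFM excludes. For fixed deficiencies, the count is therefore bounded independently of the system order, the LFT size and the number of parameters. For all $\alpha$, $\beta$ and $q$, a stable system is constructed for which no smaller set of frequencies suffices. Bounds are also given for a deterministic frequency search, and for frequency sets that serve all parameter values at once.
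\end{abstract}

\section{Introduction}

Frequency response measurements are a standard source of information for building a dynamic model \cite{Ljung,PS}. When the model has physically meaningful parameters, one first needs to know whether the measurements determine them, and how many frequencies must be measured for this purpose. The second question matters most for a networked dynamic system (NDS), in which both the order and the number of unknown interactions can be very large.

Descriptor systems with a linear fractional transformation (LFT) structure cover many such models \cite{Zhou-NDS}. In them, a parameter matrix $P(\theta)$ with $\theta\in\R^q$ closes a loop from an internal output $z$ to an internal input $v$. A transfer function matrix (TFM) $G_{zu}$ describes how this loop is excited, and a TFM $G_{yv}$ how it is observed. Theorem 1 of Zhou \cite{Zhou-FD}, which is the starting point of this paper, assumes that $G_{zu}$ is of full normal row rank (FNRR) or, dually, that $G_{yv}$ is of full normal column rank (FNCR). It characterizes global identifiability at a given parameter value by a rank condition at finitely many frequencies. The theorem leaves their number unspecified. The degree argument behind it gives a number that grows with the system order, and the accompanying search algorithm gives one of the order of $q$.

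Later work has relaxed the rank assumption in related problems. For time domain data, Zhou, Mu, Li and Huang \cite{ZMLH} obtain a necessary and sufficient condition based on a bilinear matrix equality. For prescribed tangential interpolation data, Zhou and Li \cite{ZL} obtain one based on a vector inequality. Concerning the number of samples, the best order-independent bounds known to us come from Sontag's theory of analytic responses. By this theory, $q+1$ generic experiments suffice for one parameter value \cite{Sontag96}, and $2q+1$ for all values at once \cite{Sontag02}. These results have recently been extended to more general model classes \cite{APSS} and to partly prescribed experiments \cite{Sontag26}, with the same counts. Whether vector valued data permit smaller counts is raised in \cite[Section 1.5]{APSS} for the inverse problems studied there.

In this paper, we show that for an LFT structured system the count is controlled by the row rank deficiency $\alpha$ of $G_{zu}$ and the column rank deficiency $\beta$ of $G_{yv}$. The regularity and well-posedness assumptions of \cite{Zhou-FD} are kept, and the samples are assumed to be exact. For arbitrary $\alpha$ and $\beta$, Theorem \ref{th:main} characterizes global identifiability at a given value using at most
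\begin{equation}\label{eq:count}
\min\{q,(\alpha+1)(\beta+1)\}+\min\{1,\alpha\beta\}
\end{equation}
frequencies, and shows that generic frequencies can be used. The case treated in \cite{Zhou-FD} is $\alpha\beta=0$. As an illustration, if all entries of an $m\times m$ parameter matrix are unknown and $\alpha=\beta=1$, then five frequencies suffice, whereas Sontag's bound is $m^2+1$. Theorem \ref{th:sharp} shows that (\ref{eq:count}) is the exact worst-case number for every $\alpha$, $\beta$ and $q$, even for stable systems and freely chosen frequencies. Theorems \ref{th:search} and \ref{th:unif} give bounds for a deterministic search and for frequency sets that serve all parameter values. When $\alpha\beta>0$, our rank condition must be checked over the parameter set, and no efficient algorithm is claimed for this task.

Three known tools are used: the rank formula for a bordered matrix \cite{MS}, Sontag's dimension count, and the triangular independence argument from the theory of set-pair inequalities \cite{Lovasz,Frankl}. The new step in the upper bound is to express equality of two frequency responses by determinants each of which involves only a $(\beta+1)\times(\alpha+1)$ block of the parameter matrix. Dimensions can then be counted for one determinant at a time.

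The notation is as follows. Full column rank and full row rank are abbreviated as FCR and FRR. The normal rank $\nrank$ of a real rational matrix is its rank over the field $\R(\lambda)$. The symbols $\col$, $\diag$, $\vect$ and $\otimes$ denote vertical stacking, block diagonal arrangement, column-wise vectorization and the Kronecker product. $X_{\mathcal I,\mathcal J}$ is the submatrix of $X$ with row set $\mathcal I$ and column set $\mathcal J$. Matrices without rows or columns are allowed, and $j=\sqrt{-1}$. All proofs are collected in the appendix.

\section{Problem Description and Preliminaries}

Let $\delta$ be the time derivative or the forward shift. As in \cite{Zhou-FD}, the system $\mathbf\Sigma$ is described by
\[
E\,\delta(x(t))=A(\theta)x(t)+B(\theta)u(t),\qquad y(t)=C(\theta)x(t)+D(\theta)u(t),
\]
\[
\begin{bmatrix}A(\theta)&B(\theta)\\ C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\ C_{yx}&D_{yu}\end{bmatrix}
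+\begin{bmatrix}B_{xv}\\ D_{yv}\end{bmatrix}[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}.
\]
Here $P(\theta)=\sum_{k=1}^q\theta_kP_k\in\R^{m_v\times m_z}$ with $\theta\in\mathbf\Theta\subseteq\R^q$, and all constant matrices are real and known. Two assumptions are made throughout.

\begin{itemize}
\item[\bf A1)] The set $\mathbf\Theta$ is open, convex and contains $0$. The matrix $E$ is square, and $\det(\lambda E-A(\theta))\not\equiv0$ for every $\theta\in\mathbf\Theta$.
\item[\bf A2)] The matrix $I-P(\theta)D_{zv}$ is invertible for every $\theta\in\mathbf\Theta$.
\end{itemize}

Define
\[
\begin{bmatrix}G_{yu}(\lambda)&G_{yv}(\lambda)\\ G_{zu}(\lambda)&G_{zv}(\lambda)\end{bmatrix}
=\begin{bmatrix}D_{yu}&D_{yv}\\ D_{zu}&D_{zv}\end{bmatrix}
+\begin{bmatrix}C_{yx}\\ C_{zx}\end{bmatrix}(\lambda E-A_{xx})^{-1}\begin{bmatrix}B_{xu}&B_{xv}\end{bmatrix}.
\]
Taking Schur complements gives
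\begin{equation}\label{eq:det}
\det(\lambda E-A(\theta))\det(I-P(\theta)D_{zv})=\det(\lambda E-A_{xx})\det(I-P(\theta)G_{zv}(\lambda)).
\end{equation}
Hence $I-P(\theta)G_{zv}$ and $I-G_{zv}P(\theta)$ are invertible over $\R(\lambda)$ for every $\theta\in\mathbf\Theta$. The TFM of $\mathbf\Sigma$ is
\[
H(\lambda,\theta)=G_{yu}(\lambda)+G_{yv}(\lambda)[I-P(\theta)G_{zv}(\lambda)]^{-1}P(\theta)G_{zu}(\lambda).
\]
We exclude the trivial cases in which $G_{zu}$, $G_{yv}$ or $P(\cdot)$ is identically zero, since $H$ then does not depend on $\theta$. The two rank deficiencies are
\[
\alpha=m_z-\nrank G_{zu}<m_z,\qquad \beta=m_v-\nrank G_{yv}<m_v .
\]

A frequency $\omega_i$ corresponds to the point $\lambda_i=j\omega_i$ in continuous time, and to $\lambda_i=e^{j\omega_i}$ with $\omega_i\in(-\pi,\pi]$ in discrete time. For $\tz\in\mathbf\Theta$, put $\Delta_H(\lambda,\theta)=H(\lambda,\theta)-H(\lambda,\tz)$. For a list $\Omega=(\omega_1,\dots,\omega_N)$ of frequencies, define
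\[
\mathcal E=\{\theta\in\mathbf\Theta:\Delta_H(\cdot,\theta)\equiv0\},\qquad
\mathcal F(\Omega)=\{\theta\in\mathbf\Theta:\Delta_H(\lambda_i,\theta)=0,\ i=1,\dots,N\}.
\]
The equality $\Delta_H(\lambda_i,\theta)=0$ means that this rational matrix has no pole at $\lambda_i$ and vanishes there. Thus, whenever the frequency responses at $\tz$ exist, $\mathcal F(\Omega)$ consists of the parameter values that reproduce them.

\begin{definition}
The system $\mathbf\Sigma$ is globally identifiable at $\tz$ if $\mathcal E=\{\tz\}$. The frequencies $\Omega$ determine $\tz$ if $\mathcal F(\Omega)=\{\tz\}$.
\end{definition}

The first notion is the TFM form of global identifiability used in \cite[Lemma 1]{Zhou-FD}. We deal with the following three issues.
\begin{itemize}
\item A condition for global identifiability at $\tz$ that uses few frequencies and is valid for all $\alpha$ and $\beta$.
\item The least number of frequencies for which this is always possible.
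\item The selection of these frequencies, for one parameter value or for all of them.
\end{itemize}

\begin{definition}
A frequency $\omega_i$ is admissible if none of $G_{yu}$, $G_{yv}$, $G_{zu}$, $G_{zv}$ has a pole at $\lambda_i$, and $G_{yv}$ and $G_{zu}$ attain their normal ranks there. It is nonresonant for $\tz$ if, in addition, $I-P(\tz)G_{zv}(\lambda_i)$ is invertible. A property holds for $N$ generic frequencies if there is a nonzero complex polynomial $R$ such that it holds whenever $R(\lambda_1,\dots,\lambda_N)\neq0$.
\end{definition}

All but finitely many frequencies are nonresonant for a given $\tz$. A conjunction of finitely many generic properties is generic, so generic frequencies may be taken to be distinct and nonresonant. Moreover, $R(\lambda_1,\dots,\lambda_N)$ is an analytic function of $\Omega$ that is not identically zero. A generic property therefore holds with probability one if the frequencies are drawn independently and uniformly from any band.

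Two preliminary results are needed. The first is the algebraic version of Sontag's count \cite[Theorem 1]{Sontag96}, and the second is elementary matrix theory.

\begin{lemma}\label{le:count}
Let $f(\xi,\lambda)$ be a polynomial in $\xi\in\Cx^n$ whose coefficients are rational functions of $\lambda$, and let $N\geq n+1$. Then $N$ generic frequencies have the following property: for every $\xi\in\Cx^n$, the equalities $f(\xi,\lambda_i)=0$, $i=1,\dots,N$, imply $f(\xi,\cdot)\equiv0$. If $f$ is a linear form in $\xi$, then $N\geq n$ is enough.
\end{lemma}

\begin{lemma}\label{le:border}
Let $M$ be a matrix over a field. Suppose that its last $\alpha$ rows are linearly independent, and so are its last $\beta$ columns. If $\rank M>\alpha+\beta$, then $M$ has a nonzero minor of order $\alpha+\beta+1$ that uses all of these rows and columns.
\end{lemma}

\section{Parameter Identifiability without Full Rank Assumptions}

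By the Smith--McMillan form \cite{Kailath}, every real rational matrix has a right annihilator. By this we mean a real polynomial matrix that is of FCR at every $\lambda\in\Cx$ and whose columns form a basis of the right null space over $\R(\lambda)$. Left annihilators are defined by transposition.

Let $K(\lambda)$, of size $m_v\times\beta$, be a right annihilator of $G_{yv}$. Let $L(\lambda)$, of size $\alpha\times m_z$, be a left annihilator of $G_{zu}$. Put
\[
\Pi(\lambda,\theta)=[I-P(\theta)G_{zv}(\lambda)]K(\lambda),\qquad
\Lambda(\lambda,\theta)=L(\lambda)[I-G_{zv}(\lambda)P(\theta)].
\]
For each $\theta\in\mathbf\Theta$, these matrices are of FNCR and FNRR respectively. The first of them is the matrix $\Pi$ of \cite{Zhou-FD}. Our condition is based on
\begin{equation}\label{eq:M}
M(\lambda,\theta)=\begin{bmatrix}
P(\theta-\tz)&\Pi(\lambda,\tz)\\
\Lambda(\lambda,\tz)&L(\lambda)G_{zv}(\lambda)\Pi(\lambda,\tz)
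\end{bmatrix},
\end{equation}
in which $\theta$ appears only in the upper left block, and $\lambda$ only in the other three.

\begin{lemma}\label{le:rank}
Under A1) and A2), the following hold for all $\theta,\tz\in\mathbf\Theta$.
\begin{itemize}
\item[(i)] $\nrank M(\cdot,\theta)=\alpha+\beta+\nrank\Delta_H(\cdot,\theta)$.
\item[(ii)] If $\omega_i$ is admissible and $\Delta_H(\lambda_i,\theta)=0$, then $\rank M(\lambda_i,\theta)\leq\alpha+\beta$.
\end{itemize}
\end{lemma}

For admissible frequencies, define
\[
\mathcal Z(\Omega)=\{\theta\in\mathbf\Theta:\rank M(\lambda_i,\theta)\leq\alpha+\beta,\ i=1,\dots,N\}.
\]
Lemma \ref{le:rank} gives
\begin{equation}\label{eq:incl}
\mathcal E\subseteq\mathcal F(\Omega)\subseteq\mathcal Z(\Omega).
\end{equation}
Let $d$ be the largest number of independent parameters in a $(\beta+1)\times(\alpha+1)$ submatrix of $P(\theta)$, that is,
\[
d=\max_{|\mathcal I|=\beta+1,\ |\mathcal J|=\alpha+1}\dim\{P(\theta)_{\mathcal I,\mathcal J}:\theta\in\R^q\}.
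\]
Clearly $1\leq d\leq\min\{q,(\alpha+1)(\beta+1)\}$. Hence the number
\[
N^\star=d+\min\{1,\alpha\beta\}
\]
does not exceed (\ref{eq:count}). The main result can now be stated.

\begin{theorem}\label{th:main}
Assume A1) and A2), and fix $\tz\in\mathbf\Theta$. If $N\geq N^\star$, then $N$ generic frequencies satisfy
\[
\mathcal Z(\Omega)=\mathcal F(\Omega)=\mathcal E .
\]
In particular, the following statements are equivalent.
\begin{itemize}
\item[(a)] The system $\mathbf\Sigma$ is globally identifiable at $\tz$.
\item[(b)] There are $N^\star$ admissible frequencies such that $\max_i\rank M(\lambda_i,\theta)>\alpha+\beta$ for every $\theta\in\mathbf\Theta\setminus\{\tz\}$.
\item[(c)] The value $\tz$ is determined by $N^\star$ generic frequencies.
\end{itemize}
\end{theorem}

The exceptional frequency lists may depend on $\tz$, but $N^\star$ does not. A random choice of $N^\star$ frequencies therefore succeeds with probability one without knowledge of $\tz$.

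The number $d$ also reflects the structure of $P(\theta)$. If $P(\theta)$ is diagonal, as in the usual LFT description with repeated scalar parameters, then $d\leq\min\{\alpha,\beta\}+1$. In that case $\min\{\alpha,\beta\}+2$ frequencies suffice, so only one of the deficiencies needs to be small. For a system with one input and one output, on the other hand, the submatrix defining $d$ is all of $P(\theta)$, and the count is essentially Sontag's. The reduction thus comes from having several inputs or outputs.

Under the assumption of \cite{Zhou-FD}, condition (b) becomes a test on one constant matrix, of the type obtained there but with an explicit number of frequencies. Put $\Psi=[\vect(P_1)\ \cdots\ \vect(P_q)]$, and let the rows of $U_i$ form a basis of the left null space of $\Pi(\lambda_i,\tz)$.

\begin{corollary}\label{co:fnrr}
Assume A1), A2) and that $G_{zu}$ is of FNRR, so that $d\leq\min\{q,\beta+1\}$. Then $\mathbf\Sigma$ is globally identifiable at $\tz$ if and only if
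\begin{equation}\label{eq:fcr}
\col\left\{I_{m_z}\otimes\begin{bmatrix}\operatorname{Re}U_i\\ \operatorname{Im}U_i\end{bmatrix}\right\}_{i=1}^{d}\Psi
\end{equation}
is of FCR for some $d$ frequencies that are nonresonant for $\tz$. In that case it is of FCR for $d$ generic frequencies.
\end{corollary}

\section{Minimum Number of Frequency Samples}

One might hope to use fewer frequencies by choosing them carefully, or by exploiting the fact that each sample has a real and an imaginary part. The next theorem shows that neither helps in the worst case.

\begin{theorem}\label{th:sharp}
Let $\alpha,\beta\geq0$ and $q\geq1$ be integers. In both continuous and discrete time, there is a system satisfying A1) and A2), with $q$ parameters and deficiencies $\alpha$ and $\beta$, such that
\begin{itemize}
\item[(i)] $E=I$, and $A(\theta)$ is asymptotically stable for every $\theta\in\mathbf\Theta$;
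\item[(ii)] the system is globally identifiable at $\tz=0$;
\item[(iii)] no list of fewer than $\min\{q,(\alpha+1)(\beta+1)\}+\min\{1,\alpha\beta\}$ frequencies determines $\tz$.
\end{itemize}
\end{theorem}

Theorem \ref{th:main} forces $d=\min\{q,(\alpha+1)(\beta+1)\}$ for these systems. Hence $N^\star$ is attained for every possible triple $(\alpha,\beta,d)$.

That $q$ experiments can fail for a polynomial response is known, see \cite[Examples 2.7 and 2.8]{Sontag26}. The difficulty here is to produce the failure with prescribed deficiencies and with stable models. For $\alpha\beta>0$, the proof starts from a system for which $\tz$ is a degenerate solution of the sampling equations. One small perturbation then splits off a second real solution for every choice of $d$ frequencies. This cannot happen when $\alpha\beta=0$, because the rank condition is then linear in $\theta$.

\section{Selection of Frequency Samples}

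Theorem \ref{th:main} justifies a random choice of frequencies. When a deterministic choice is preferred, the following recursion can be used for arbitrary deficiencies. Like the algorithm of \cite{Zhou-FD}, it adds one frequency at a time.

\begin{itemize}
\item[\bf S1)] Start with the empty list $\Omega$, for which $\mathcal Z(\Omega)=\mathbf\Theta$.
\item[\bf S2)] If $\mathcal Z(\Omega)=\{\tz\}$, stop and report that $\Omega$ determines $\tz$. Otherwise select any $\theta\in\mathcal Z(\Omega)\setminus\{\tz\}$.
\item[\bf S3)] If $\Delta_H(\cdot,\theta)\equiv0$, stop and report that $\mathbf\Sigma$ is not globally identifiable at $\tz$. Otherwise append to $\Omega$ any frequency $\omega_i$ that is nonresonant for $\tz$ and satisfies $\rank M(\lambda_i,\theta)>\alpha+\beta$, and return to S2).
\end{itemize}

By Lemma \ref{le:rank}(i), all but finitely many frequencies qualify in Step S3). Step S2) is a linear problem when $\alpha\beta=0$, and a rank constrained feasibility problem otherwise. The next result bounds the number of recursions, but not the cost of this step.

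\begin{theorem}\label{th:search}
Assume A1) and A2). Whatever selections are made, the procedure stops with a correct report after appending at most $\binom{\alpha+\beta+2}{\alpha+1}-1$ frequencies.
\end{theorem}

This is a rank analogue of the dimension-free Helly bound for Hamming balls due to Alon, Jin and Sudakov \cite{AJS}. By Theorem \ref{th:sharp}, it is the best bound in terms of $\alpha$ and $\beta$ when $\alpha\beta\leq1$. No optimality is claimed in the other cases.

Finally, we ask for one list of frequencies that serves every $\tz$. Let $d_r$ be the largest number of independent parameters in any $\beta+1$ rows of $P(\theta)$, defined in the same way as $d$. Let $d_c$ be the corresponding number for $\alpha+1$ columns.

\begin{theorem}\label{th:unif}
\mbox{}
\begin{itemize}
\item[(i)] Assume A1) and A2). Suppose that $N\geq d_r+d_c+1$, or that $\alpha=0$ and $N\geq\beta(m_z+1)+1$. Then $N$ generic frequencies satisfy $\mathcal F(\Omega)=\mathcal E$ for all $\tz\in\mathbf\Theta$ simultaneously.
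\item[(ii)] For all $\beta,m_z\geq1$, there is a continuous time system with $\alpha=0$, not necessarily stable, that satisfies A1) and A2) and is globally identifiable at every parameter value, such that every list of $\beta(m_z+1)$ frequencies fails to determine some parameter value.
\end{itemize}
\end{theorem}

The number $d_r+d_c+1$ never exceeds Sontag's $2q+1$. It is at most $(\beta+1)m_z+(\alpha+1)m_v+1$ in general, and at most $\alpha+\beta+3$ when $P(\theta)$ is diagonal. Part (ii) shows that the second bound in (i) is sharp. It also shows that, in contrast with Theorem \ref{th:main}, no bound in $\alpha$ and $\beta$ alone can hold for all parameter values at once when $P(\theta)$ is unrestricted.

\section{Concluding Remarks}

For a regular and well-posed descriptor system with an LFT structure, global identifiability at a given parameter value has been characterized without a full rank assumption. The worst-case number of exact frequency response samples has been shown to be (\ref{eq:count}). Several questions are not settled here. They include the sensitivity of such a small sample set to noise, efficient verification of the rank condition when $\alpha\beta>0$, and the exact count in that case when all parameter values must be served at once.

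\renewcommand{\theequation}{a\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs of the Technical Results}

\pf{Lemma \ref{le:count}}
Generic frequencies avoid the zeros of a common denominator of the coefficients. We may therefore assume that $f$ is also a polynomial in $\lambda$. The set
\[
\mathcal V=\{(\xi,\lambda_1,\dots,\lambda_N)\in\Cx^{n+N}: f(\xi,\cdot)\not\equiv0,\ f(\xi,\lambda_i)=0\text{ for all }i\}
\]
is locally closed in the Zariski topology. Its projection to $\Cx^n$ has finite fibers, because a nonzero polynomial in one variable has finitely many roots. Hence $\dim\mathcal V\leq n$. The Zariski closure of its projection to $\Cx^N$ then has dimension at most $n<N$, and so lies in the zero set of a nonzero polynomial $R$. This proves the first assertion.

If $f$ is a linear form in $\xi$, then $f(0,\cdot)\equiv0$, and every nonzero $\xi$ can be scaled so that one coordinate equals $1$. It suffices to apply the first assertion, with $n-1$ variables, on each of the hyperplanes $\xi_k=1$. \eop

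\pf{Lemma \ref{le:border}}
Call the given rows and columns the border. Extend the border rows to a maximal independent set of rows of $M$, and the border columns to a maximal independent set of columns. These sets intersect in a nonsingular submatrix of order $\rank M$ that uses the whole border.

Let $S$ be any nonsingular submatrix that uses the whole border and has order $n>\alpha+\beta+1$. Delete from $S^{-1}$ the $\beta$ rows indexed by border columns and the $\alpha$ columns indexed by border rows. The remaining matrix has rank at least $n-\alpha-\beta>0$, so it has a nonzero entry. By the cofactor formula for this entry, a non-border row and a non-border column can be deleted from $S$ leaving a nonsingular matrix. Repeat this until the order is $\alpha+\beta+1$. \eop

\pf{Lemma \ref{le:rank}}
Write $P=P(\theta)$, $P^0=P(\tz)$ and $\Delta=P-P^0$. Write also $\Pi=\Pi(\cdot,\tz)$ and $\Lambda=\Lambda(\cdot,\theta)$. Since $\Lambda=\Lambda(\cdot,\tz)-LG_{zv}\Delta$,
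\begin{equation}\label{eq:Mt}
\widetilde M:=\begin{bmatrix}I&0\\ -LG_{zv}&I\end{bmatrix}M=\begin{bmatrix}\Delta&\Pi\\ \Lambda&0\end{bmatrix}.
\end{equation}
Thus $M$ and $\widetilde M$ have the same rank, both over $\R(\lambda)$ and at every admissible frequency. The identity $(I-P^0G_{zv})P-P^0(I-G_{zv}P)=\Delta$ gives the factorization, also used in \cite{Zhou-FD},
\begin{equation}\label{eq:diff}
\Delta_H=F_y\,\Delta\,F_u,\qquad F_y=G_{yv}(I-P^0G_{zv})^{-1},\qquad F_u=(I-G_{zv}P)^{-1}G_{zu}.
\end{equation}

Let $Y$ be a left annihilator of $\Pi$, and $Z$ a right annihilator of $\Lambda$. We have $F_y\Pi=0$ and $\nrank F_y=m_v-\beta$, so $F_y$ and $Y$ have the same row space over $\R(\lambda)$. Likewise, $F_u$ and $Z$ have the same column space. Consequently $\nrank(Y\Delta Z)=\nrank\Delta_H$.

(i) Over $\R(\lambda)$, the null vectors of $\widetilde M$ are the vectors $\col\{Z\xi,\zeta\}$ with $\Delta Z\xi+\Pi\zeta=0$. For a given $\xi$, such a $\zeta$ exists exactly when $Y\Delta Z\xi=0$, and it is then unique. Comparing nullities gives
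\[
m_z+\beta-\nrank\widetilde M=m_z-\alpha-\nrank(Y\Delta Z),
\]
which is assertion (i).

(ii) There are rational matrices $X_y$ and $X_u$ with $Y=X_yF_y$ and $Z=F_uX_u$. They can be chosen without a pole at $\lambda_i$. Indeed, the first equation reads $X_yG_{yv}=Y(I-P^0G_{zv})$, whose right side has no pole at $\lambda_i$. By admissibility, $G_{yv}$ has a square submatrix of order $m_v-\beta$ that is invertible at $\lambda_i$. The corresponding rows span the row space of $G_{yv}$. Take the solution $X_y$ that uses only these rows. It is obtained by inverting that submatrix, and so has no pole at $\lambda_i$. The transposed argument applies to $X_u$.

It follows that $Y\Delta Z=X_y\Delta_HX_u$ vanishes at $\lambda_i$. Therefore, at $\lambda_i$,
\[
\diag\{Y,I_\alpha\}\,\widetilde M\,\diag\{Z,I_\beta\}=\begin{bmatrix}Y\Delta Z&Y\Pi\\ \Lambda Z&0\end{bmatrix}=0 .
\]
Since $Y(\lambda_i)$ is of FRR and $Z(\lambda_i)$ is of FCR, the matrix $\widetilde M(\lambda_i)$ maps a subspace of codimension $\alpha$ into a subspace of dimension $\beta$. Its rank is thus at most $\alpha+\beta$. \eop

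\pf{Theorem \ref{th:main}}
Take $\mathcal I\subseteq\{1,\dots,m_v\}$ with $|\mathcal I|=\beta+1$, and $\mathcal J\subseteq\{1,\dots,m_z\}$ with $|\mathcal J|=\alpha+1$. Consider the minor of $M(\lambda,\theta)$ formed from the rows $\mathcal I$ together with the last $\alpha$ rows, and the columns $\mathcal J$ together with the last $\beta$ columns. It has order $\alpha+\beta+1$. We call such minors bordered.

By (\ref{eq:M}), this minor depends on $\theta$ only through $P(\theta-\tz)_{\mathcal I,\mathcal J}$, which lies in a linear space of dimension at most $d$. Let $\xi$ be the coordinate vector of that submatrix in a basis of this space. The minor is then a polynomial $f_{\mathcal I,\mathcal J}(\xi,\lambda)$ in at most $d$ variables, with coefficients rational in $\lambda$. If $\alpha=0$, the submatrix is one entire column of the determinant, and if $\beta=0$, it is one entire row. Hence $f_{\mathcal I,\mathcal J}$ is a linear form in $\xi$ when $\alpha\beta=0$.

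Since $N\geq N^\star$, Lemma \ref{le:count} applies to each of the finitely many $f_{\mathcal I,\mathcal J}$. A generic list $\Omega$ is admissible and satisfies the conclusion of that lemma for all of them. For such a list, let $\theta\in\mathcal Z(\Omega)$. Every bordered minor of $M(\cdot,\theta)$ vanishes at $\lambda_1,\dots,\lambda_N$, and hence vanishes identically.

The last $\alpha$ rows of $M(\cdot,\theta)$ are independent over $\R(\lambda)$, because $\Lambda(\cdot,\tz)$ is of FNRR. Its last $\beta$ columns are independent, because $\Pi(\cdot,\tz)$ is of FNCR. Lemma \ref{le:border} now gives $\nrank M(\cdot,\theta)\leq\alpha+\beta$, and Lemma \ref{le:rank}(i) gives $\theta\in\mathcal E$. Together with (\ref{eq:incl}), this proves that the three sets coincide.

Statement (a) therefore implies (b) and (c). Each of (b) and (c) implies (a) by (\ref{eq:incl}). \eop

\pf{Corollary \ref{co:fnrr}}
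Here $\alpha=0$, $N^\star=d$ and $M(\lambda,\theta)=[P(\theta-\tz)\ \ \Pi(\lambda,\tz)]$. At a nonresonant frequency, $\Pi(\lambda_i,\tz)$ has rank $\beta$. Hence $\rank M(\lambda_i,\theta)\leq\beta$ if and only if $U_iP(\theta-\tz)=0$. Separating real and imaginary parts and vectorizing shows that $\mathcal Z(\Omega)=\mathbf\Theta\cap(\tz+\mathcal N)$, where $\mathcal N$ is the null space of (\ref{eq:fcr}). As $\mathbf\Theta$ is open, this set equals $\{\tz\}$ exactly when $\mathcal N=\{0\}$. Theorem \ref{th:main} completes the proof. \eop

\pf{Theorem \ref{th:sharp}}
Put $n=\min\{q,(\alpha+1)(\beta+1)\}$. It is enough to construct the system with $n$ parameters. If $q>n$, we append $q-n$ decoupled static channels $z_k=u_k$, $v_k=\theta_kz_k$, $y_k=v_k$ with $\theta_k\in\R$. These change neither the deficiencies nor properties (i)--(iii).

We specify proper stable TFMs $G_{yu}=0$, $G_{yv}$, $G_{zu}$, $G_{zv}$ in continuous time, and take a joint minimal state space realization. For discrete time, we first replace $\lambda$ by $(\lambda-1)/(\lambda+1)$. This gives proper stable TFMs and identifies the unit circle with the extended imaginary axis, all of which is covered by the argument below.

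Let
\[
\sigma(\lambda)=\frac{1-\lambda^2}{4-\lambda^2},\qquad w(\lambda)=\left(\frac{3(2-\lambda)}{2+\lambda}\right)^{\ell}.
\]
For every polynomial $p$ of degree at most $\ell$, the function $w\,p(\sigma)$ is proper and has no pole other than $-2$. The integer $\ell$ is taken large enough for the polynomials that appear in $G_{yv}$ and $G_{zu}$ below. On the extended imaginary axis, $\sigma$ takes values in $[1/4,1]$. Moreover, $\sigma$ has a simple zero at $\lambda=1$, and $w(1)=1$.

\smallskip
\emph{The case $\alpha\beta=0$.} Transposition exchanges $\alpha$ and $\beta$, so let $\alpha=0$. Take
\[
G_{zu}=1,\quad G_{zv}=0,\quad G_{yv}=w\,[1\ \ \sigma\ \cdots\ \sigma^\beta],\quad P(\theta)=\col\{\theta_1,\dots,\theta_n,0,\dots,0\},
\]
and $\mathbf\Theta=\R^n$. The assumptions and (i) follow from $D_{zv}=0$ and (\ref{eq:det}). We have $H=w\sum_{k=1}^n\theta_k\sigma^{k-1}$, which gives (ii). Any $n-1$ or fewer real numbers are roots of some nonzero real polynomial of degree at most $n-1$, which gives (iii).

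\smallskip
\emph{Construction for $\alpha,\beta\geq1$.} Let $m_v=\beta+1$ and $m_z=\alpha+1$. Denote the standard bases of $\R^{m_v}$ and $\R^{m_z}$ by $e_0,\dots,e_\beta$ and $\hat e_0,\dots,\hat e_\alpha$. Define exponents
\[
\gamma_0=\kappa_0=0,\qquad \gamma_1=\kappa_1=2,\qquad \gamma_r=4r\ \ (2\leq r\leq\beta),\qquad \kappa_s=4(\beta+1)s\ \ (2\leq s\leq\alpha).
\]
The sums $\gamma_r+\kappa_s$ with $(r,s)\neq(0,1)$ are even, distinct, and different from $6$. Indeed, those with $r,s\leq1$ are $0$, $2$ and $4$. Those with $r\geq2$ and $s\leq1$ are $4r$ and $4r+2$. Those with $s\geq2$ lie in the disjoint intervals $[\kappa_s,\kappa_s+4\beta]$, above all the preceding ones.

Fix a set $\mathcal S$ of $n-1$ positions $(r,s)\neq(0,1)$, and let
\[
P(\theta)=aJ+V,\qquad J=e_0\hat e_1^T-e_1\hat e_0^T,
\]
where $V$ is supported on $\mathcal S$. The $n$ parameters are $a$ and the free entries of $V$, and the map $\theta\mapsto P(\theta)$ is injective. For a constant $\eta\in(0,1]$ to be fixed later, put
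\[
c(\sigma)=\sum_{r=0}^{\beta}\sigma^{\gamma_r}e_r^T,\qquad b(\sigma)=\sum_{s=0}^{\alpha}\sigma^{\kappa_s}\hat e_s+\eta\,\sigma^6\hat e_1,
\]
\[
G_{yv}=wc,\qquad G_{zu}=wb,\qquad G_{zv}=g\,e_0^T,\qquad g=\sigma^{-1}(\hat e_0-wb).
\]
The deficiencies are $\alpha$ and $\beta$. The vector $\hat e_0-wb$ vanishes at $\lambda=1$, which cancels the only unstable pole of $\sigma^{-1}$. Hence $g$ is proper and stable.

Choose $\mu$ larger than the $\mathcal H_\infty$ norm of $g$ for all $\eta\in[0,1]$, and put
\[
\mathbf\Theta=\{\theta:\|P(\theta)\|_2<1/\mu\}.
\]
This set is open and convex, and does not depend on $\eta$. For $\theta\in\mathbf\Theta$ and $P=P(\theta)$, the function $\det(I-PG_{zv})=1-e_0^TPg$ has no zero in the closed right half plane or at infinity. This gives A2), and then (\ref{eq:det}) gives A1) and (i).

\smallskip
\emph{Identifiability.} The formula for the inverse of a rank one update yields
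\[
H=w^2\,\frac{cPb+(cPg)(e_0^TPb)-(cPb)(e_0^TPg)}{1-e_0^TPg}.
\]
The part of $g$ that is proportional to $b$ cancels in the numerator. Hence
\begin{equation}\label{eq:F}
H=\frac{w^2F(P,\sigma)}{1-e_0^TPg},\qquad F(P,\sigma)=cPb+\sigma^{-1}Q(P,\sigma),
\end{equation}
where
\[
Q(P,\sigma)=(cP\hat e_0)(e_0^TPb)-(cPb)(e_0^TP\hat e_0).
\]
The function $Q$ is a quadratic form in $P$. As a polynomial in $\sigma$, it is even and vanishes at $\sigma=0$. Therefore $F$ is a polynomial in $\sigma$, and its even part is
\[
cPb=a\eta\,\sigma^6+\sum_{(r,s)\in\mathcal S}V_{rs}c_rb_s .
\]
At $\eta=0$, the polynomials $\sigma^6$ and $c_rb_s$, $(r,s)\in\mathcal S$, are distinct monomials. They remain linearly independent for all sufficiently small $\eta$. For such $\eta>0$, the identity $H\equiv0$ forces $a=0$ and $V=0$. Since $H(\cdot,0)=0$, this proves (ii).

\smallskip
\emph{A second solution for any $n$ frequencies.} Rescale the parameters and define
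\[
\Phi(a,V,\eta;\sigma):=\eta^{-2}F(\eta aJ+\eta^2V,\sigma)=a\sigma^6+cVb+\sigma^{-1}Q(aJ+\eta V,\sigma).
\]
The right side is a polynomial in all of its arguments, including $\eta$. At $\eta=0$ we have $Q(J,\sigma)=-\sigma^4$, so
\[
\Phi(a,V,0;\sigma)=a\sigma^6+p_V(\sigma)-a^2\sigma^3,\qquad p_V(\sigma)=\sum_{(r,s)\in\mathcal S}V_{rs}\sigma^{\gamma_r+\kappa_s}.
\]

For $\tau\in[1/4,1]^n$, with repeated entries allowed, put $\chi_\tau(\sigma)=\prod_{i=1}^n(\sigma-\tau_i)$. By Descartes' rule of signs, a nonzero real polynomial with at most $n$ terms has at most $n-1$ positive roots, counted with multiplicity. Hence any $n$ distinct monomials form a basis of $\R[\sigma]$ modulo $\chi_\tau$. In particular, there are a real number $\rho$ and a real matrix $W$ supported on $\mathcal S$ such that
\[
\sigma^3\equiv\rho\,\sigma^6+p_W(\sigma)\pmod{\chi_\tau}.
\]
Here $\rho\neq0$, since otherwise $\sigma^3$ and the $n-1$ monomials indexed by $\mathcal S$ would be dependent modulo $\chi_\tau$. It follows that
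\[
\Phi(a,V,0;\sigma)\equiv(a-\rho a^2)\,\sigma^6+p_{V-a^2W}(\sigma)\pmod{\chi_\tau}.
\]
This remainder vanishes at $a=1/\rho$, $V=W/\rho^2$. At that point, the Jacobian of the map $(a,V)\mapsto(a-\rho a^2,V-a^2W)$ is triangular with diagonal $(-1,1,\dots,1)$, and is thus nonsingular.

Because $\chi_\tau$ is monic, the $n$ coefficients of the remainder of $\Phi$ modulo $\chi_\tau$ are polynomials in $(a,V,\eta,\tau)$. By the implicit function theorem, each point $(0,\tau^*)$ with $\tau^*\in[1/4,1]^n$ has a neighborhood in the $(\eta,\tau)$ space on which these coefficients have a bounded real zero $(a,V)$ with $a\neq0$. Finitely many such neighborhoods cover $\{0\}\times[1/4,1]^n$. Consequently there are $\eta_0,C_0>0$ such that, whenever $0<\eta<\eta_0$ and $\tau\in[1/4,1]^n$, some real $(a,V)$ satisfies
\[
a\neq0,\qquad |a|+\|V\|_2\leq C_0,\qquad \chi_\tau\ \text{divides}\ \Phi(a,V,\eta;\cdot).
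\]

Now fix $\eta\in(0,1]$ so small that (ii) holds, $\eta<\eta_0$ and $\eta C_0<1/\mu$. Given any $n$ frequencies, let $\tau_i$ be the corresponding values of $\sigma$, and take $(a,V)$ as above. The matrix $P=\eta aJ+\eta^2V$ is nonzero and has norm at most $\eta C_0$. It therefore corresponds to a nonzero $\theta\in\mathbf\Theta$. By (\ref{eq:F}), $H(\cdot,\theta)$ vanishes at all $n$ frequencies, as does $H(\cdot,0)$. A shorter list can be extended to one of length $n$, so (iii) follows. \eop

\pf{Theorem \ref{th:search}}
The reports are correct by (\ref{eq:incl}) and the definition of $\mathcal E$. Suppose that $\omega_1,\dots,\omega_N$ have been appended, and let $\theta^{[k]}$ be the parameter value selected just before $\omega_k$. Then
\[
\rank M(\lambda_k,\theta^{[k]})>\alpha+\beta,\qquad \rank M(\lambda_i,\theta^{[k]})\leq\alpha+\beta\quad\text{for }1\leq i<k\leq N .
\]
For $S\in\Cx^{(\beta+1)\times m_v}$ and $T\in\Cx^{m_z\times(\alpha+1)}$, define
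\[
f_i(\theta)=\det\big(\diag\{S,I_\alpha\}\,M(\lambda_i,\theta)\,\diag\{T,I_\beta\}\big).
\]
As $\omega_k$ is nonresonant, $\Pi(\lambda_k,\tz)$ is of FCR and $\Lambda(\lambda_k,\tz)$ is of FRR. By Lemma \ref{le:border}, $f_k(\theta^{[k]})\neq0$ for suitable row and column selection matrices $S$ and $T$. Each $f_k(\theta^{[k]})$ is thus a nonzero polynomial in $(S,T)$, and we can fix one pair $(S,T)$ at which all $N$ of them are nonzero. Since $f_i(\theta^{[k]})=0$ for $i<k$, the functions $f_1,\dots,f_N$ are linearly independent.

Put $X=SP(\theta-\tz)T$. The matrix defining $f_i$ has $X$ as its upper left block, and its other blocks do not depend on $\theta$. By the expansion of the determinant of a sum, $f_i$ is a constant plus a linear combination of the minors of $X$. The constant is $f_i(\tz)$, which is zero by Lemma \ref{le:rank}(ii). Hence $N$ is at most the number of minors of $X$ of positive order, namely
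\[
\sum_{s\geq1}\binom{\beta+1}{s}\binom{\alpha+1}{s}=\binom{\alpha+\beta+2}{\alpha+1}-1 .
\]
\eop

\pf{Theorem \ref{th:unif}}
(i) We use the matrix $\widetilde M$ of (\ref{eq:Mt}), and regard both $\theta$ and $\tz$ as variables. Its bordered minor with index sets $\mathcal I$ and $\mathcal J$ depends on $\tz$ only through the rows $\mathcal I$ of $P^0$. It depends on $\theta$ only through the columns $\mathcal J$ of $P$. It is therefore a polynomial in at most $d_r+d_c$ variables, with coefficients rational in $\lambda$ and independent of both parameter values.

If $\alpha=0$, another description is available. The minor is the determinant of $[v\ \ \Pi_{\mathcal I}]$, where $v=(v_r)_{r\in\mathcal I}$ is part of a column of $\Delta$, and $\Pi_{\mathcal I}$ consists of the rows $\mathcal I$ of $\Pi$. It is identically zero if $v=0$. Otherwise choose $k\in\mathcal I$ with $v_k\neq0$, and put $a_r=v_r/v_k$. Row elimination shows that the minor equals
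\[
\pm v_k\det\col\big\{K_r-a_rK_k-(P^0_r-a_rP^0_k)G_{zv}K\big\}_{r\in\mathcal I\setminus\{k\}},
\]
where the subscripts on $K$ and $P^0$ denote rows. For each pair $(\mathcal I,k)$, the last determinant is a polynomial in $\beta(m_z+1)$ variables, namely the scalars $a_r$ and the entries of the rows $P^0_r-a_rP^0_k$.

In either case, apply Lemma \ref{le:count} to these finitely many polynomials. Admissibility does not depend on $\tz$, so we obtain one generic set of lists $\Omega$ for all pairs $(\theta,\tz)$. For such a list, let $\theta\in\mathcal F(\Omega)$. By Lemma \ref{le:rank}(ii), all bordered minors of $\widetilde M$ vanish at $\lambda_1,\dots,\lambda_N$, and hence identically. Since $\Pi$ is of FNCR and $\Lambda$ is of FNRR, Lemmas \ref{le:border} and \ref{le:rank}(i) give $\theta\in\mathcal E$.

(ii) Now let $\sigma=1/(1-\lambda^2)$, which is strictly proper and takes values in $(0,1]$ on the imaginary axis. Let $m_v=\beta+1$, and let all entries $P_{rs}$ with $0\leq r\leq\beta$ and $1\leq s\leq m_z$ be free parameters, with $\mathbf\Theta=\R^q$. Take a minimal state space realization of
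\[
G_{yu}=0,\quad G_{zu}=I,\quad G_{yv}=c=[1\ \ \sigma\ \cdots\ \sigma^\beta],\quad G_{zv}=g\,e_0^T,\quad g=\col\{\sigma^{(\beta+1)s}\}_{s=1}^{m_z}.
\]
As $E=I$ and $D_{zv}=0$, both assumptions hold. For a real vector $v=(v_r)_{r=0}^\beta$, the matrix $F_y$ of (\ref{eq:diff}) satisfies
\[
F_yv=\frac{(cv)(1-e_0^TP^0g)+v_0\,cP^0g}{1-e_0^TP^0g}.
\]
The terms of degree at most $\beta$ in the numerator, regarded as a polynomial in $\sigma$, add up to $cv$. Hence $F_yv\equiv0$ only for $v=0$. Since $F_u$ is invertible over $\R(\lambda)$, the system is globally identifiable at every $\tz$.

If $e_0^TP^0=0$ and $v_0=1$, then
\[
F_yv=1+\sum_{r=1}^{\beta}\Big(v_r\sigma^r+\sum_{s=1}^{m_z}P^0_{rs}\sigma^{r+(\beta+1)s}\Big).
\]
The sum contains $\beta(m_z+1)$ distinct monomials with free real coefficients. By the consequence of Descartes' rule used in the proof of Theorem \ref{th:sharp}, these coefficients can be chosen so that $F_yv$ vanishes at any $\beta(m_z+1)$ given frequencies. Obtain $P$ from $P^0$ by adding $v/2$ to its first column. Then $\det(I-P^0G_{zv})=1$, and $\det(I-PG_{zv})=1-\sigma^{\beta+1}/2$ does not vanish on the imaginary axis. Both frequency responses therefore exist, and by (\ref{eq:diff}) they agree at the given frequencies, although $P\neq P^0$. \eop

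\end{document}
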